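# What Can Be Planned at Bounded Reasoning Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-bounded epistemic planning charges a plan the sum of the modal depths of its actions and of the goal. A fixed planning domain thus assigns to each initial state a least reasoning bound. We determine exactly which functions arise in this way, for at least two agents, serial initial states, and domains that may use postconditions and finitely many auxiliary atoms. They are the functions defined by sequences of bounded-width modal formulas whose $b$-th member has $b$ levels and is computable in time a tower of height $b+O(1)$.

On KD45 and S5 states, this yields a converse to the two known guarantees of depth-bounded planning. If "$f(s)\le b$" is invariant under $b$-bisimulation and decidable in such tower time, times a polynomial in $|s|$, then some domain has least bound exactly $2f$. The factor $2$ is optimal. If actions must be introspective, the overhead becomes a tower, which is optimal up to an additive constant in its height. It also follows that the sets of serial states solved by domains are exactly those defined by recursively enumerable disjunctions of modal formulas.

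## 1 Introduction

In *epistemic planning* based on dynamic epistemic logic (DEL), states are Kripke models and actions are event models (Baltag, Moss, and Solecki 1998; Bolander and Andersen 2011). Plan existence is decidable for propositional actions (Yu, Wen, and Liu 2013). It is undecidable already for preconditions of modal depth one without postconditions (Achilleos 2026).

Bolander, Burigana, and Montali (2024) respond by treating *reasoning depth* as a resource. Their basic search starts with a bound $b$, spends the modal depth of each action it applies, and raises $b$ when no plan is found. Building on Bolander and Lequen (2023), they obtain two guarantees. The outcome at bound $b$ depends only on the $b$-bisimulation class of the initial state, and it can be computed in $(b{+}1)$-fold exponential time. They also observe that most of their benchmarks need small bounds, and suggest investigating this further.

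Both guarantees limit what a bound permits. We ask whether there are any other limits. If a property of states is visible at depth $b$ and computable within a tower of height about $b$, can one finite set of actions test it at a bound of about $b$, for all $b$ at once?

Earlier expressiveness results do not answer this. The Turing completeness theorem of Klein and Rendsvig (2017) works on states prepared to encode machine configurations, and spends modal depth on every simulated step. The actions of van Ditmarsch and Kooi (2008) can make any consistent formula true, but they depend on that formula. Here a fixed set of actions must inspect *arbitrary* states within a prescribed budget. The closest analogues are the capture theorems for existential rules (Rudolph and Thomazo 2015; Bourgaux et al. 2021), where an invariance property and a computability property together characterize a formalism.

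We assume at least two agents, and allow postconditions and finitely many auxiliary atoms. We prove four results:

1. We characterize the least-bound functions of domains exactly, both for arbitrary actions on serial states and for introspective actions on KD45 states (Theorem 1). This also determines which sets of states a domain can solve (Corollary 1).
2. On KD45 and S5 states, the two guarantees are the only limits, up to a factor of $2$ for arbitrary actions and up to a tower for introspective ones (Theorem 2).
3. Both overheads are necessary, already on S5 states with two agents and one atom (Theorem 3).
4. On KD45 and S5 states, any domain can be recompiled, using arbitrary actions, so that its bound is no longer a sum over the original plan. It becomes twice the larger of the depth the plan really depends on and $\log^*$ of its length (Corollary 2).

## 2 Preliminaries

**Dynamic Epistemic Logic.** Fix finite sets $\mathcal P$ of atoms and $\mathcal{AG}\supseteq\{1,2\}$ of agents. Formulas are built from atoms, Boolean connectives and modalities $\Diamond_i$, with duals $\Box_i$. The *modal depth* $md(\varphi)$ is the maximal nesting of modalities in $\varphi$. A *state* $s=((W,R,L),w)$ is a finite pointed Kripke model, with the usual semantics.

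An *action* $\alpha=((E,Q,pre,post),e)$ consists of a finite set of events, relations $Q_i$ on it, formulas $pre(f)$ and $post(f,p)$ for each event $f$ and atom $p$, and an actual event $e$. It is *applicable* in $s$ if $s\models pre(e)$. The update $s\otimes\alpha$ then has as worlds the pairs $(v,f)$ with $v\models pre(f)$. Its relations are componentwise, its actual world is $(w,e)$, and $p$ holds at $(v,f)$ iff $v\models post(f,p)$. We write $s\models\langle\alpha\rangle\varphi$ if $\alpha$ is applicable and $s\otimes\alpha\models\varphi$.

The depth $md(\alpha)$ is the largest depth of a pre- or postcondition, and depths are summed over action sequences. An action is *propositional* if its depth is $0$, and *public* if it has one event, reflexive for all agents.

A state or action is *serial* if all its relations are serial, and *introspective* if all are transitive and Euclidean. It is *KD45* if it is both, and *S5* if all its relations are equivalences. Introspective actions preserve introspective states.

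**Epistemic Planning.** We fix the actions and the goal, and let the initial state vary.

**Definition 1.** A *domain* $D=(\mathcal A,\varphi_g)$ is a finite set of actions and a goal formula, over $\mathcal P$ and finitely many *auxiliary atoms*. Initial states are states over $\mathcal P$, with the auxiliary atoms false everywhere. A *plan* for $s$ is a sequence $\pi$ over $\mathcal A$ with $s\models\langle\pi\rangle\varphi_g$. Its *cost* is $md(\pi)+md(\varphi_g)$. The *depth function* $\delta_D$ maps $s$ to the least cost of a plan, or to $\infty$ if there is none. A domain is introspective (S5) if all its actions are.

The plans of cost at most $b$ are those admitted at bound $b$ by the basic search of Bolander, Burigana, and Montali (2024, Algorithm 1).

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Let $\log^* n$ be the least $k$ with $n\le \mathrm{tow}(k)$. Constants in $O(\cdot)$ never depend on the bound or the state. Bounds of the form $\mathrm{tow}(k+O(1))$ are closed under polynomials and under a fixed number of exponentials. They also cover every sequence satisfying $N_{k+1}\le 2^{O(N_k)}$.

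**Bisimulations.** Two worlds are *$0$-bisimilar* if they have the same label. They are *$(d{+}1)$-bisimilar* if, in addition, every $i$-successor of either is $d$-bisimilar to an $i$-successor of the other, for all $i$.

A *label formula* is a conjunction fixing the value of every atom. The *$0$-descriptions* are the label formulas. A *$(d{+}1)$-description* has the form
$$\theta=\lambda\wedge\bigwedge_{i}\theta_i,\qquad \theta_i=\bigwedge_\eta\pm\Diamond_i\eta,$$
where $\lambda$ is a label formula and $\eta$ ranges over all $d$-descriptions. We call $\theta_i$ the *$i$-part* of $\theta$. *Alternating descriptions* are defined likewise, except that in $\theta_i$ the formula $\eta$ ranges over alternating $d$-descriptions with their $i$-part deleted.

**Proposition 1** (cf. Blackburn, de Rijke, and Venema 2001; Hales, French, and Davies 2012). *Each state satisfies exactly one $d$-description. Two states satisfy the same one iff they are $d$-bisimilar, iff they agree on all formulas of depth at most $d$. On introspective states the same holds for alternating descriptions, and a world has the same $i$-part as each of its $i$-successors.*

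The last sentence holds because $wR_iv$ implies $R_i(v)=R_i(w)$ in an introspective state, so the deleted part can be recovered from the predecessor.

**Proposition 2** (Halpern and Moses 1992). *Over KD45 and over S5, each satisfiable formula $\varphi$ has a model with $2^{O(|\varphi|)}$ worlds, and validity is decidable in polynomial space.*

## 3 Narrow Formulas

An action can ask only boundedly many modal questions at each world, although earlier actions may have created many copies of that world. The following formulas reflect this: their conjunctions are bounded and their disjunctions are not.

**Definition 2.** Fix a *width* $c\ge1$.

- A *term of level $0$* is a label formula.
- A *narrow formula of level $k$* is the disjunction of a set of terms of level $k$.
- A *literal of level $k+1$* is $\Diamond_i\psi$ or $\neg\Diamond_i\psi$, where $\psi$ is a narrow formula of level $k$. We call it an *$i$-literal*.
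- A *term of level $k+1$* is the conjunction of a term of level $k$ with at most $c$ literals of level $k+1$.

These expressions are *alternating* if, in every literal $\pm\Diamond_i\psi$ occurring in them, no term of $\psi$ has an $i$-literal as a conjunct.

So a term of level $k$ consists of a label formula and at most $c$ literals of each level $1,\dots,k$. Its modal depth is at most $k$. The level is part of the syntax, and can be raised by *padding*, that is, by adding a level with no literals.

**Example 1.** Let $\lambda_1,\dots,\lambda_m$ be label formulas. After splitting on the current label, $\bigwedge_j\Diamond_1\lambda_j$ becomes a narrow formula of width $m$ and level $1$, or of width $1$ and level $m$. On KD45 states it is also equivalent to $\neg\Diamond_1\bigvee_j\neg\Diamond_1\lambda_j$. This version has width $1$ and level $2$, but it is not alternating.

For fixed width, if $N_k$ bounds the number and size of the terms of level $k$, we can take $N_{k+1}=2^{O(N_k)}$. Both quantities are therefore at most $\mathrm{tow}(k+O(1))$. The same holds for $k$-descriptions.

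**Lemma 1.** *There is a constant $K_0$ such that every formula over $\mathcal P$ of depth at most $d$ can be effectively converted into an equivalent narrow formula of width $1$ and level $\mathrm{tow}(d+K_0)$. Over KD45 states, the result can be taken alternating.*

*Proof.* Write the formula as a disjunction of (alternating) $d$-descriptions. Suppose inductively that the formulas $\eta$ inside them have been rewritten as terms of width $1$ and level $L_{d-1}$, where $L_0=0$. A $d$-description has $n_d\le\mathrm{tow}(d+O(1))$ modal conjuncts. Place them on the levels $L_{d-1}+1,\dots,L_{d-1}+n_d$, one on each, padding the inner terms. This gives $L_d=L_{d-1}+n_d\le \mathrm{tow}(d+O(1))$ and preserves alternation. Pad the result to the stated level. ∎

**Definition 3.** A sequence $(\varphi_b)_{b\ge0}$ of narrow formulas over $\mathcal P$ is *uniform* if all have a common width, $\varphi_b$ has level $b$, and $\varphi_b$ is computable from $b$ in time $\mathrm{tow}(b+O(1))$. The sequence *defines* the function $s\mapsto\min\{b\mid s\models\varphi_b\}$, where $\min\emptyset=\infty$.

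Fix a domain $D$. Until the end of this section, labels include its auxiliary atoms. Choose $c$ so large that every $d$-description, alternating or not, is a term of width $c$ and level $d$ whenever $d$ is the depth of the goal or of an action. The key fact is that regression does not increase the width.

**Lemma 2.** *Let $\alpha$ be an action of $D$ of depth $d$, and let $\tau$ be a term of width $c$ and level $k$. Then $\langle\alpha\rangle\tau$ is equivalent to a narrow formula of width $c$ and level $k+d$. If $\alpha$ is introspective and $\tau$ is alternating, then over introspective states this formula can be taken alternating.*

*Proof.* We construct the formula $reg(e,\tau)$ by induction on $k$, for all choices of the actual event $e$ at once. Its terms have the form $\theta\wedge\rho$, where $\theta$ is a $d$-description. For each $i$-literal of level $l$ in $\tau$, the conjunction $\rho$ has one $i$-literal of level $l+d$, and it has no other conjuncts. Such terms have width $c$ and level $k+d$.

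A $d$-description decides $pre(e)$ and all postconditions of $e$. Let $\theta$ range over those that make $pre(e)$ true and produce the label of $\tau$. By the definition of the update, a literal $\pm\Diamond_i\psi$ of $\tau$ holds at $(w,e)$ iff $\pm\Diamond_i\psi'$ holds at $w$, where
$$\psi'=\bigvee\{reg(f,\sigma)\mid eQ_if,\ \sigma\text{ a term of }\psi\}.$$
Let $\rho$ be the conjunction of the literals $\pm\Diamond_i\psi'$.

In the introspective case, use alternating descriptions. If $w\models\theta$, then every $i$-successor of $w$ has $i$-part $\theta_i$. We may therefore delete from $\psi'$ each term $\theta'\wedge\rho'$ with $\theta'_i\ne\theta_i$, and delete $\theta'_i$ from the remaining terms. No $\rho'$ has an $i$-literal, because no term of $\psi$ has one. The result is alternating. ∎

**Proposition 3.** *Every depth function is defined by a uniform sequence. On KD45 states, the depth function of an introspective domain is defined by a uniform sequence of alternating formulas.*

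*Proof.* Let $G_0,G_1,\dots$ be the least sets of terms satisfying two conditions. First, $G_{md(\varphi_g)}$ contains the (alternating) $md(\varphi_g)$-descriptions that imply $\varphi_g$. Second, if $\tau\in G_k$ and $\alpha\in\mathcal A$, then $G_{k+md(\alpha)}$ contains the terms given by Lemma 2 for $\langle\alpha\rangle\tau$. Then $\bigvee G_b$ has level $b$ and holds exactly at the states with a plan of cost $b$.

To compute $G_b$, tabulate the regressions up to level $b$ and saturate. This takes time polynomial in the number and size of the terms of level at most $b$. Finally, at every nesting depth, delete the terms whose label makes an auxiliary atom true, and drop the auxiliary atoms from the other labels. The result is $\varphi_b$. ∎

## 4 From Formulas to Domains

We now fix a uniform sequence $(\varphi_b)$ of width $c$ and build a domain for it. There is a *general version*, and an *S5 version* for alternating sequences.

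A plan first spells out a word using propositional actions, at no cost. The word contains a term $\tau$ and a machine run showing that $\tau$ is a term of $\varphi_b$. The plan then applies one modal action $b$ times, which evaluates $\tau$ and checks the run in parallel.

The construction borrows two ideas. One is that propositional actions generate structures described by finite automata (Aucher, Maubert, and Pinchinat 2014; Douéneau-Tabot, Pinchinat, and Schwarzentruber 2018). The other is that nested names can address tower-many positions (Stockmeyer 1974; Frick and Grohe 2004).

### 4.1 Trees and Their Codes

Trees are finite and ordered, with nodes coloured from a finite set. The *code* of a tree lists its nodes in preorder, writing a node of depth $d$ and colour $\gamma$ as the *block* $1^d\gamma$. A *marking* of a word is a set of positions. We represent a node of depth $d$ by marking the $(d{+}1)$-th letter of every block in its subtree.

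**Lemma 3.** *A finite automaton reading a marked code can recognize the marking of the root. Given the marking of a node, it can determine the node's colour, whether the node is a leaf, and whether a second marking represents one of its children.*

*Proof.* The root marks the first letter of each block. A node's colour is its first marked letter, and the node is a leaf iff it has only one mark.

In the marking of a node, call a block *near* if its marked letter is a $1$ followed by a colour, and *far* if it is a $1$ followed by a $1$. The near blocks are the children. The marking of a child is obtained by choosing a near block and the maximal run of far blocks after it, shifting their marks one step right, and erasing all other marks. This can be checked in one pass. ∎

The first kind of tree we need evaluates terms. A world cannot count steps in its label, so each node receives timing signals from paths below it.

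**Definition 4.** In a *program tree*, each node has a *test*, which is a label formula or $\top$. Each non-root node also has an agent and a *role* among $\mathsf{clock}$, $\mathsf{no}$, $\mathsf{yes}_j$, $\mathsf{ask}_j$ for $1\le j\le c$. A *fuse of length $k$* is a path with $k$ edges, with all tests $\top$, whose nodes below the top have role $\mathsf{clock}$.

For a term $\tau$ of level $k$, the root of $T(\tau)$ has the label formula of $\tau$ as its test. Its subtrees, in a fixed order, are:

1. if $k>0$, a fuse of length $k-1$ with role $\mathsf{clock}$;
2. for each literal $\neg\Diamond_i\psi$ of $\tau$ and each term $\sigma$ of $\psi$, the tree $T(\sigma)$ with agent $i$ and role $\mathsf{no}$;
3. if the $j$-th literal of level $l$ in $\tau$ is $\Diamond_i\psi$, a fuse of length $l-1$ with role $\mathsf{ask}_j$, and, for each term $\sigma$ of $\psi$, the tree $T(\sigma)$ with agent $i$ and role $\mathsf{yes}_j$.

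Once the whole tree is assembled, each fuse node is given, from the top down, the least agent in $\{1,2\}$ that is not the agent of its parent.

The tree $T(\tau)$ has height $k$. If $\tau$ is alternating, no node has the same agent as its parent.

The second kind of tree serves as a name. Two trees of height $0$ *match* if they have the same colour. Two trees with all leaves at depth $h+1$ *match* if no child subtree of the first matches a child subtree of the second.

**Lemma 4.** *For each $K\ge1$ there is a finite set of colours with the following property. For every $h$, there are at least $\mathrm{tow}(h+K)$ pairs of trees $(A^j,B^j)$, with all leaves at depth $h$, such that $A^j$ matches $B^{j'}$ iff $j=j'$.*

*Proof.* For $h=0$, use $M_0=4\,\mathrm{tow}(K)$ colours. Suppose we have $M_h=2m$ pairs, indexed from $0$. For $g\in\{0,1\}^m$, give $A^g$ the subtrees $A^{2j+g_j}$ and give $B^g$ the subtrees $B^{2j+1-g_j}$, for $j<m$. Then $A^g$ matches $B^{g'}$ iff no $j$ has $g_j=1-g'_j$, that is, iff $g=g'$. So $M_{h+1}=2^{M_h/2}$. If $M_h\ge4\,\mathrm{tow}(h+K)$, then $M_{h+1}\ge\mathrm{tow}(h+K+1)^2\ge4\,\mathrm{tow}(h+K+1)$. ∎

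### 4.2 Certificates and Their Graphs

Let $\mathcal M$ be a deterministic one-tape machine that accepts exactly the codes of the trees $T(\tau)$ with $\tau$ a term of some $\varphi_b$. It reads the height $b$ off its input, computes $\varphi_b$, and compares. Accepted inputs of height $b$ have length and running time at most $\mathrm{tow}(b+O(1))$.

A *tableau* is a word $v_0\cdots v_N$ over the configuration alphabet of $\mathcal M$ and a separator $\#$, such that:

- $v_0=\#$, and the next separator is some $v_n$ with $n\ge2$;
- $v_1\cdots v_{n-1}$ is an initial configuration, padded with blanks;
- some letter carries the accepting state.

Let $\Delta$ be the usual rule that computes the next content of a cell from that cell and its two neighbours. It leaves $\#$ unchanged, and a head that moves onto $\#$ disappears. The tableau is *correct* if
$$v_{x+n}=\Delta(v_{x-1},v_x,v_{x+1})\qquad\text{for }1\le x\le N-n.$$
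An input has a correct tableau iff $\mathcal M$ accepts it. Fix $K\geq 1$ such that every accepted input of height $b\ge2$ has a correct tableau with $2N+1\le\mathrm{tow}(b-2+K)$. Take the colours of Lemma 4 for this $K$.

A *certificate* is a word
$$u=v_0A_0B_0\ v_1A_1B_1\ \cdots\ v_NA_NB_N,$$
where $v_0\cdots v_N$ is a tableau. The $A_x$ and the $B_x$ are nonempty words over two fresh copies of the alphabet of name codes. They need not be genuine codes, so the certificates form a regular language.

For each of the finitely many terms $\tau$ of $\varphi_0$ and $\varphi_1$, choose one certificate whose input is the code of $T(\tau)$, and call it *trusted*.

**Definition 5.** The graph $G_u$ of a certificate $u$ has a *root* and the following further vertices:

- *program vertices*, which are markings of the input in the first configuration;
- *pairs* of markings, among them the pair $p(x,y)$ of the root markings of $A_x$ and $B_y$;
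- *objections*, listed below.

Every edge has an agent and a role. The *program edges* follow the child relation of Lemma 3 on the input, with the root of $G_u$ standing for the root of that tree. They take their agent and role from the child.

The *checking edges* have the new roles $\mathsf{pos}$ and $\mathsf{neg}$. Each occurs twice, once with agent $1$ and once with agent $2$. The root has a $\mathsf{neg}$ edge to every objection. A pair has a $\mathsf{neg}$ edge to every pair obtained by moving to a child in both components. The objections and their edges are:

| Objection | Exists when | $\mathsf{pos}$ edge to | $\mathsf{neg}$ edge to |
|---|---|---|---|
| $first$ | always | none | $p(0,n)$ |
| $next(x,y)$ | $x,y<N$ | $p(x,y)$ | $p(x{+}1,y{+}1)$ |
| $wrong(x,y)$ | $0<x<N$ and $v_y\ne\Delta(v_{x-1},v_x,v_{x+1})$ | $p(x,y)$ | none |

Initially, objections are true, a pair is true iff its two colours agree, and all other vertices are false. A vertex is true at time $t+1$ iff, at time $t$, all its $\mathsf{pos}$ successors are true and all its $\mathsf{neg}$ successors are false.

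On a word that is not a genuine code, the root marking marks the first letter and each letter following a colour. Children and colours are then whatever the automata of Lemma 3 report.

We write each vertex as a word of length $|u|$ over a fixed alphabet $\Omega$, with a constant track for its kind and two tracks for markings. The root is a constant word $r^{|u|}$. By Lemma 3 and the table, a finite automaton reading $u$ alongside two such words can recognize the edges of each agent and role. It can also compute the initial value of a vertex and, for the root and program vertices, the test and whether the vertex is a leaf. We treat the other vertices as non-leaves with test $\top$.

### 4.3 The Actions

Let $Z$ be the set of triples $(x,y,\kappa)$, where $x,y\in\Omega$ and $\kappa$ is an agent–role pair or the symbol $*$. A word $z\in Z^{|u|}$ consists of a *tail*, a *head* and a third track. We call $z$ an *edge* if its third track is a constant agent–role pair and $G_u$ has an edge with that agent and role from the tail to the head.

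In the general version, let $(x,y,\kappa)\,Q_i\,(x',y',\kappa')$ iff $y=x'$. In the S5 version, let $h_i(x,y,\kappa)$ be $x$ if $\kappa$ has agent $i$, and $y$ otherwise. Then let $Q_i$ relate the events with the same value of $h_i$.

For each letter $a$ of the certificate alphabet, the action $build_a$ has frame $(Z,Q)$ and actual event $(r,r,*)$. All its preconditions are $\neg go$, where $go$ is an auxiliary atom. Further auxiliary atoms store the state of a deterministic automaton, whose initial state is coded by making them all false. The postconditions of an event $e$ advance this automaton by the letter $(a,e)$.

After spelling $u$, the worlds are the pairs $(w,z)$ with $w$ an initial world and $z\in Z^{|u|}$. Accessibility is componentwise and letterwise, and the atoms of $\mathcal P$ are unchanged. We choose the automaton so that propositional formulas express the following at $(w,z)$:

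- whether $u$ is a certificate ($cert$), and whether it is trusted ($trusted$);
- whether $z$ is an edge with agent $i$ and role $\rho$ ($edge_{i,\rho}$);
- the test, leaf status and initial value of the head of $z$.

Let $g_i=\top$ in the general version, and $g_i=\neg\bigvee_\rho edge_{i,\rho}$ in the S5 version. For a role $\rho$, put
$$\langle\rho\rangle\varphi=\bigvee_i\bigl(g_i\wedge\Diamond_i(edge_{i,\rho}\wedge\varphi)\bigr).$$

There are two further actions, both public, and three further auxiliary atoms $ok$, $fire$ and $val$. The action $start$ has precondition $\neg go$ and makes $go$ true. It sets $ok$ iff the current label passes the test of the head, and $fire$ iff in addition the head is a leaf. It sets $val$ to the initial value of the head.

The action $tick$ has precondition $go$ and the simultaneous postconditions
$$ok:=\omega,\qquad fire:=\omega\wedge\langle\mathsf{clock}\rangle fire,\qquad val:=\neg\langle\mathsf{pos}\rangle\neg val\wedge\neg\langle\mathsf{neg}\rangle val,$$
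where
$$\omega=ok\wedge\neg\langle\mathsf{no}\rangle fire\wedge\bigwedge_{j\le c}\bigl(\langle\mathsf{ask}_j\rangle fire\to\langle\mathsf{yes}_j\rangle fire\bigr).$$
The goal is $go\wedge cert\wedge fire\wedge(trusted\vee val)$.

Since $go$ has the same value at all worlds, no world is ever deleted. Every plan spells a word, applies $start$, and then applies $tick$ some number of times. That number is its cost.

## 5 Soundness, Completeness and Characterization

Fix a serial initial state and a certificate $u$. *Time $t$* refers to the state reached by spelling $u$, starting, and ticking $t$ times.

Let $z$ be an edge or the *actual word* $(r,r,*)^{|u|}$, and suppose that $g_i$ holds at $(w,z)$. In both versions, the definition of $Q_i$ gives:

> (†) The $i$-successors of $(w,z)$ that satisfy $edge_{i,\rho}$ are the worlds $(w',z')$ such that $wR_iw'$ and $z'$ is an edge out of the head of $z$ with agent $i$ and role $\rho$.

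In the S5 version, the guards $g_i$ hide no successor that we need. No node of an alternating program tree shares its parent's agent, and checking edges are present for two agents.

**Lemma 5.** *Suppose the input in $u$ is the code of $T(\tau)$, for a term $\tau$ of $\varphi_k$. Then $fire$ holds at the actual world at time $t$ iff $t=k$ and the initial state satisfies $\tau$.*

*Proof.* Say that a node *fires at $w$* when $fire$ holds at $(w,z)$, where $z$ is the tree edge entering the node, or the actual word for the root. By (†) and seriality, the top of a fuse of length $l$ fires at every $w$, exactly at time $l$.

We show by induction that, for a subtree $T(\sigma)$ with $\sigma$ of level $k'$, its root fires at $w$ at time $t$ iff $t=k'$ and $w\models\sigma$. If $k'=0$, the root is a leaf. It fires at time $0$ iff its test holds, and never later, since it has no clock.

Let $k'>0$. The $l$-th tick reads the values at time $l-1$. By induction, the only children that can fire then are those belonging to literals of level $l$, and the clock if $l=k'$. Hence $\langle\mathsf{no}\rangle fire$ holds iff some negative literal of level $l$ fails at $w$. The formula $\langle\mathsf{ask}_j\rangle fire$ holds iff $\sigma$ has a positive $j$-th literal of level $l$. In that case, $\langle\mathsf{yes}_j\rangle fire$ holds iff this literal is true at $w$.

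So $ok$ holds at time $l$ iff $w$ satisfies the label formula and all literals of $\sigma$ up to level $l$. The clock permits firing exactly at time $k'$. ∎

**Lemma 6.** *If $val$ holds at the actual world at some time, then the tableau of $u$ is correct. Conversely, for each term $\tau$ of $\varphi_b$ with $b\ge2$, there is a certificate with input the code of $T(\tau)$ for which $val$ holds at the actual world at time $b$.*

*Proof.* Let $z$ be the actual word or a checking edge. By (†), seriality and induction on time, $val$ holds at $(w,z)$ iff the head of $z$ is true in the sense of Definition 5.

The root is false at times $0$ and $1$. For $t\ge2$, write $E(x,y)$ if $p(x,y)$ is true at time $t-2$. The root is true at time $t$ iff all objections are false at time $t-1$, that is, iff:

1. $E(0,n)$ holds;
2. $E(x,y)$ implies $E(x+1,y+1)$, for $x,y<N$;
3. $E(x,y)$ implies $v_y=\Delta(v_{x-1},v_x,v_{x+1})$, for $0<x<N$.

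Conditions 1 and 2 give $E(x,x+n)$ for all $x\le N-n$, and condition 3 then gives correctness. This argument works for any relation $E$, so the names never have to be checked for well-formedness.

For the converse, take a correct tableau with $2N+1\le\mathrm{tow}(b-2+K)$, and the trees of Lemma 4 for $h=b-2$. Let $A_x$ code $A^{x+n}$ and let $B_y$ code $B^y$. By induction, a pair of nodes of height $t$ is true at time $t$ iff their subtrees match. So for $t=b$ we have $E(x,y)$ iff $y=x+n$, and conditions 1–3 hold. ∎

**Theorem 1 (Characterization).** *Let $\mathcal C$ be a class of serial states, and let $f:\mathcal C\to\mathbb N\cup\{\infty\}$.*

1. *The function $f$ is the depth function of a domain on $\mathcal C$ iff it is defined on $\mathcal C$ by a uniform sequence.*
2. *If all states in $\mathcal C$ are KD45, the following are equivalent on $\mathcal C$: $f$ is the depth function of an introspective domain; $f$ is the depth function of an S5 domain; $f$ is defined by a uniform sequence of alternating formulas.*

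*In both cases, the domain can be chosen with a propositional goal and a single non-propositional action, which is public and has depth $1$.*

*Proof.* Proposition 3 gives the directions from domains to sequences, and S5 domains are introspective. For the converses, take the domain of Section 4.

*Soundness.* Consider a plan of cost $b$ for $s$. It spells a certificate that is trusted or, by Lemma 6, has a correct tableau. Either way, its input is the code of $T(\tau)$ for a term $\tau$ of some $\varphi_k$. Lemma 5 gives $k=b$ and $s\models\tau$. Hence $s\models\varphi_b$.

*Completeness.* Let $s$ satisfy a term $\tau$ of $\varphi_b$. Spell its trusted certificate if $b\le1$, and the certificate of Lemma 6 otherwise. Then start, and tick $b$ times. By Lemmas 5 and 6, this is a plan of cost $b$. ∎

**Corollary 1.** *Let $\mathcal C$ be a class of serial states. A subset of $\mathcal C$ is the set of states in $\mathcal C$ solved by some domain iff it is defined by a recursively enumerable disjunction of formulas. If all states in $\mathcal C$ are KD45, an S5 domain suffices.*

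*Proof.* Necessity follows from Proposition 3. For sufficiency, enumerate the disjuncts and convert each by Lemma 1. Let $\varphi_b$ be the disjunction of the results that have level at most $b$ and appear within $b$ steps of this computation, padded to level $b$. This sequence is uniform, so Theorem 1 applies. ∎

Seriality cannot be dropped. If all paths from the actual world have length at most $h$, the same holds after every update. Only finitely many such states exist up to bisimilarity, so solvability is decidable on states of finite height. But a recursively enumerable disjunction can define an undecidable set of finite chains.

We now pass from formulas to a semantic criterion. From here on, $\mathcal C$ is the class of all KD45 states or the class of all S5 states.

**Definition 6.** A function $f:\mathcal C\to\mathbb N\cup\{\infty\}$ is *admissible* if:

1. for each $b$, the condition $f(s)\le b$ is invariant under $b$-bisimilarity;
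2. given $s$ and $b$, this condition is decidable in time $\mathrm{tow}(b+O(1))\cdot|s|^{O(1)}$.

These are the two guarantees of Bolander, Burigana, and Montali (2024), stated for a fixed domain. Item 1 below restates them, and items 2 and 3 are the converses.

**Theorem 2 (Converse).** *On KD45 states, and on S5 states:*

1. *every depth function is admissible;*
2. *if $f$ is admissible, then $2f$ is the depth function of a domain;*
3. *if $f$ is admissible, then $\mathrm{tow}(f+K_0)$ is the depth function of an S5 domain.*

*Proof.* For item 1, evaluate the formulas $\varphi_0,\dots,\varphi_b$ of Proposition 3. All have modal depth at most $b$.

Now let $f$ be admissible. By Proposition 2, each $b$-description satisfiable in $\mathcal C$ has a model in $\mathcal C$ of size at most $\mathrm{tow}(b+O(1))$. Enumerate the states of $\mathcal C$ up to that size, and test $f(s)\le b$ on each. In time $\mathrm{tow}(b+O(1))$, this yields the set $\Theta_b$ of $b$-descriptions of the states with $f(s)\le b$. By invariance, $f(s)\le b$ iff $s\models\bigvee\Theta_b$.

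For item 2, we translate each $b$-description $\theta$ into a term $\theta^*$ of width $|\mathcal{AG}|$ and level $2b$. For $b=0$, let $\theta^*=\theta$. Otherwise, let $\lambda$ be the label formula of $\theta$, and put
$$\theta^*=\lambda\wedge\bigwedge_i\neg\Diamond_i\Bigl(\ \bigvee_{\neg\Diamond_i\eta\text{ in }\theta}\eta^*\ \ \vee\bigvee_{\Diamond_i\eta\text{ in }\theta}\neg\Diamond_i\eta^*\Bigr),$$
where the disjunctions range over the conjuncts of $\theta_i$. After padding and splitting on labels, the bracket is a narrow formula of level $2b-1$. Since $\neg\Diamond_i\neg\Diamond_i\eta$ is equivalent to $\Diamond_i\eta$ on KD45 states, $\theta^*$ is equivalent to $\theta$. Put $\varphi_{2b}=\bigvee_{\theta\in\Theta_b}\theta^*$ and $\varphi_{2b+1}=\bot$. This uniform sequence defines $2f$, and Theorem 1 applies.

For item 3, collect alternating descriptions instead. The rewriting in Lemma 1 turns their disjunction into an alternating formula of width $1$ and level $\mathrm{tow}(b+K_0)$, in time $\mathrm{tow}(b+O(1))$. Place this formula at index $\mathrm{tow}(b+K_0)$, put $\bot$ at all other indices, and apply Theorem 1. ∎

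The cost of a plan can greatly exceed the depth on which its success depends. Define the *true depth* $td(\pi,s)$ of a plan $\pi$ for $s$ as the least $d$ such that $\pi$ is a plan for every state in $\mathcal C$ that is $d$-bisimilar to $s$.

**Corollary 2.** *For every domain $D$ there is a domain $D'$, not necessarily introspective, that solves the same states of $\mathcal C$ and satisfies*
$$\delta_{D'}(s)=2\min_{\pi}\ \max\{td(\pi,s),\ \log^*|\pi|\},$$
*where $\pi$ ranges over the plans for $s$ in $D$.*

*Proof.* Let $f(s)$ be the minimum. Then $f(s)\le b$ iff some sequence $\pi$ of length at most $\mathrm{tow}(b)$ is a plan on the whole $b$-bisimulation class of $s$ in $\mathcal C$. This condition is invariant under $b$-bisimilarity.

To decide it, compute the $b$-description $\theta$ of $s$. For each such $\pi$, eliminate the actions from $\langle\pi\rangle\varphi_g$, last action first, by the usual reduction axioms. Eliminating one action from a formula of depth $d$ multiplies its size by $2^{O(d+1)}$ and adds $O(1)$ to its depth. The result $\psi$ thus has size $2^{O(|\pi|^2+1)}$. Replace its auxiliary atoms by $\bot$, and test the validity of $\theta\to\psi$ using Proposition 2. The total time is $\mathrm{tow}(b+O(1))\cdot|s|^{O(1)}$. So $f$ is admissible, and Theorem 2 applies. ∎

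## 6 Optimality

We show that the overheads in Theorem 2 are necessary. In this section $\mathcal{AG}=\{1,2\}$ and $\mathcal P=\{p\}$.

Consider a finite acyclic directed graph whose vertices have *sort* $1$ or $2$, and whose edges join opposite sorts. It determines an S5 model. The worlds are the edges, two edges are $i$-related iff they share their endpoint of sort $i$, and $p$ holds at the edges whose tail has sort $1$.

Each vertex *denotes* a hereditarily finite set, namely the set of the denotations of its out-neighbours. Let $o_1=p$ and $o_2=\neg p$, and define
$$\xi^i_x=\bigwedge_{y\in x}\Diamond_i(o_i\wedge\xi^{3-i}_y)\ \wedge\ \Box_i\Bigl(o_i\to\bigvee_{y\in x}\xi^{3-i}_y\Bigr).$$
This formula has depth $\mathrm{rank}(x)+1$. It holds at an edge iff the endpoint of sort $i$ denotes $x$.

**Definition 7.** Let $r\ge4$, $d\ge2$ and $m=\mathrm{tow}(r-1)$, and let $t_1,\dots,t_m$ be the sets of rank less than $r$. The graph $H_{r,d}$ has one copy of each sort of every set of rank at most $r$. Each copy has edges to the opposite-sort copies of its members.

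The graph also has *layers* $0,\dots,d$ of alternating sorts. Layer $n$ consists of vertices $O^n(k,j)$ with $1\le k\le m$ and $0\le j\le m$.

- Layer $0$ consists of the sort-$1$ copies of $m(m+1)$ distinct sets of rank $r$. These exist because $2^m-m\ge m(m+1)$.
- Each $O^{n+1}(k,j)$ is a new vertex. It has an edge to the opposite-sort copy of $t_k$. It also has edges to all vertices of layer $n$, except to $O^n(j,0)$ when $j\ge1$.

Let $s_{r,d}$ and $s'_{r,d}$ be the states of this model whose actual worlds are the edges to $t_1$ from $O^d(1,0)$ and from $O^d(1,1)$, respectively.

By induction, the vertices of layer $n$ denote distinct sets of rank $r+n$. Indeed, for $n\ge1$, the member of rank less than $r$ determines $k$, and the missing member, if any, determines $j$. So the two states differ at modal depth $r+d+1$.

**Lemma 7.** *Fix a width $c<m$.*

1. *The states $s_{r,d}$ and $s'_{r,d}$ agree on all terms of level at most $2d-2$.*
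2. *The states $s_{r,2}$ and $s'_{r,2}$ agree on all alternating terms of level less than $m/c$.*

*Proof.* For item 2, all literals below are understood to be alternating. An $i$-literal has the same value on all edges at a vertex of sort $i$, so we may evaluate it at that vertex. A *condition of level $l$* for the vertex is a conjunction of $i$-literals, with at most $c$ of each level $1,\dots,l$. A term at an edge consists of a label formula and one condition for each endpoint. For $1\le n\le d$, consider two statements:

- $\mathsf A(n,l)$: for all $k$ and $j$, the vertices $O^n(k,j)$ and $O^n(k,0)$ agree on all literals of level at most $l$.
- $\mathsf B(n,l)$: for all $k$, each condition of level $l$ true at $O^n(k,0)$ is true at some $O^n(k,j)$ with $j\ge1$.

Both are trivial for $l=0$. The two actual edges have the same label and the same head, so it suffices to prove $\mathsf A(d,l)$ for the stated levels.

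Fix $n$, $k$ and $l\ge1$. Write $X_j=O^n(k,j)$, and let $i$ be the sort of these vertices. Assume $\mathsf A(n+1,l-1)$ if $n<d$. For item 1, also assume $\mathsf A(n,l-1)$.

Let $\Diamond_i\psi$ have level at most $l$, and take an edge at some $X_j$ that satisfies $\psi$. If its other endpoint is $O^{n+1}(k',j')$, we may replace that endpoint by $O^{n+1}(k',0)$, which is adjacent to all of layer $n$. We may then replace $X_j$ by any $X_{j''}$ adjacent to the other endpoint. This preserves $\psi$: in item 1 by $\mathsf A(n,l-1)$, and in item 2 because the terms of $\psi$ have no $i$-literals. The only adjacencies that can now be missing are those between $X_j$ and $O^{n-1}(j,0)$ for $j\ge1$. Hence:

> (∗) If $\Diamond_i\psi$ holds at some $X_j$, it holds at $X_0$. If it holds at $X_0$, it holds at $X_j$, unless its only witness at $X_0$ is the edge to $O^{n-1}(j,0)$.

In particular, a negative literal true at $X_0$ is true at every $X_j$, and a positive literal true at $X_0$ fails for at most one $j$.

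*Item 1.* By induction on $l$, we prove $\mathsf B(n,l)$ for $l\le2n-1$ and $\mathsf A(n,l)$ for $l\le2n-2$. Let $1\le l\le2n-1$. The induction hypothesis supplies the assumptions of (∗).

Consider a condition of level $l$ true at $X_0$. Its literals below level $l$ hold at every $X_j$, by $\mathsf A(n,l-1)$. Its literals of level $l$ exclude at most $c<m$ values of $j$. This proves $\mathsf B(n,l)$.

If moreover $l\le2n-2$, then $n\ge2$ and $\mathsf B(n-1,l-1)$ holds. A term of level $l-1$ true on the edge from $X_0$ to $O^{n-1}(j,0)$ is therefore also true on an edge from $X_0$ to some $O^{n-1}(j,j')$ with $j'\ge1$. So the exception in (∗) does not occur, which proves $\mathsf A(n,l)$.

*Item 2.* By induction on $l<m/c$, we prove $\mathsf B(1,l)$ and $\mathsf A(2,l)$. By $\mathsf A(2,l-1)$, statement (∗) applies to layer $1$. A condition of level $l$ has at most $cl<m$ positive literals, so $\mathsf B(1,l)$ follows. Statement (∗) also applies to layer $2$, and there $\mathsf B(1,l-1)$ rules out the exception as above. This proves $\mathsf A(2,l)$. ∎

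**Theorem 3 (Optimality).** *Take two agents and one atom, and let $\mathcal C$ be the KD45 states or the S5 states. For each of the following items, there are an admissible $f$ and S5 states $s_r$, with $f(s_r)$ finite and tending to infinity, for which the item holds.*

1. *Every domain $D$ that solves exactly the states of $\mathcal C$ with $f<\infty$ satisfies $\delta_D(s_r)\ge(2-o(1))f(s_r)$.*
2. *Every introspective domain $D$ that solves exactly the states of $\mathcal C$ with $f<\infty$ satisfies $\delta_D(s_r)\ge\mathrm{tow}(f(s_r)-5)$ for all large $r$.*

*Proof.* Let $d=r^2$ for item 1 and $d=2$ for item 2. Write $s_r=s_{r,d}$ and $s'_r=s'_{r,d}$, choosing layer $0$ by a fixed effective rule. Let $x$ be the set denoted by $O^d(1,0)$ in $H_{r,d}$, let $i$ be the sort of that vertex, and put $\chi_r=o_i\wedge\xi^i_x$. Define
$$f(s)=\min\{md(\chi_r)\mid r\ge4,\ s\models\chi_r\}.$$
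We have $md(\chi_r)=r+d+1$, and the formulas $\chi_r$ of depth at most $b$ can be written down in time $\mathrm{tow}(b+O(1))$. So $f$ is admissible.

The rank $r+d$ is strictly increasing in $r$. Hence $s_r$ satisfies only $\chi_r$, and $s'_r$ satisfies none of these formulas. That is, $f(s_r)=r+d+1$ and $f(s'_r)=\infty$.

Given $D$, take the sequence $(\varphi_b)$ of Proposition 3, and let $c$ be its width. For $b=\delta_D(s_r)$, the formula $\varphi_b$ holds at $s_r$. It fails at $s'_r$, which has no plan. For large $r$ we have $m>c$, so Lemma 7 applies. In item 1 it gives $b>2r^2-2$, while $f(s_r)=r^2+r+1$. In item 2 it gives $b\ge\mathrm{tow}(r-1)/c$, which for large $r$ is at least $\mathrm{tow}(r-2)=\mathrm{tow}(f(s_r)-5)$. ∎

## 7 Discussion

On KD45 and S5 states, a reasoning bound pays for two things: how far into the initial state a plan looks, and how much computation it performs. With arbitrary actions, each level of the state costs at most two units. Computation costs only about $2\log^*$ of its running time.

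With introspective actions the situation is different. Some properties visible at depth $d$ need a tower-sized bound in every introspective domain that solves exactly those instances. So the bound required by a problem can depend non-elementarily on which action frames the modeller permits.

Our results concern the additive cost of Definition 1. The improved search of Bolander, Burigana, and Montali (2024) spends no depth while its contractions are exact, and may therefore stop at a smaller bound. We do not characterize that bound, and Theorem 3 makes no claim about it. Our domains also have very long plans, so Corollary 2 does not by itself give a faster planner.

The construction relies on postconditions and auxiliary atoms. It remains open which depth functions arise without them.
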